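# Fitting a union of subsets to incomplete manifold data: a threshold at $3d/2$ observed entries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well a union of $K$ flat subsets can fit incomplete samples from a $d$-dimensional submanifold, and what a good fit is worth. Suppose the subsets have dimension $d$ and each noiseless sample reveals $m>d$ of its $D\ge 3d/2$ entries. Over a class of nearly linear $C^2$ submanifolds, with the dimensions fixed, the worst-case optimal residual is $K^{-1/\min\{m-d,\,d/2\}}$ up to logarithmic factors. Below $m=3d/2$, a model built without looking at the data attains this rate, and its residuals are asymptotically unaffected by a change of submanifold. In the same range we construct a submanifold on which every model within a constant factor of optimal fails to recover the missing entries, although the observed entries determine them. We also find, up to logarithmic factors, the full trade-off between residual and reconstruction error, including for subsets of other dimensions. Finally, we bound from below the number of subsets a fixed model needs for its residuals to reveal a small shift.

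## I. Introduction

A common way to monitor a high-dimensional data stream is to fit a low-dimensional model and watch its residuals. The MOUSSE method of Xie, Huang and Willett [1] uses a union of flat ellipsoids as the model. It is motivated by a cost that adds squared residuals to a penalty on the number of ellipsoids. Residuals are computed from the observed entries, and a generalized likelihood ratio (GLR) procedure detects changes in their mean.

This approach presumes that small residuals indicate a model close to the submanifold. For one $d$-dimensional flat, $d+1$ observed entries are enough to produce a nontrivial residual. A curved submanifold, however, needs more and more flats as the tolerance shrinks, and each new flat is another chance for an accidental fit.

Two rates therefore compete. Tangent patches give residuals of order $K^{-2/d}$. On the $m$ observed coordinates each flat has codimension $m-d$, so evenly spread flats give residuals of order $K^{-1/(m-d)}$ on any bounded data. We show that in the worst case no arrangement beats the better of these rates by more than logarithmic factors. They cross at $m=3d/2$, and below that point the cost rewards accidental fits.

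### A. Related work

For complete data, the upper bound $K^{-2/d}$ underlies geometric multiresolution analysis [2], [4], [5] and the analysis of $K$-flats by Canas, Poggio and Rosasco [3]. It is also the basis for the approximation claims in [1]. These works do not address incomplete samples.

For incomplete data, Balzano, Recht and Nowak [6] control the residual to one incoherent subspace using about $d\log d$ entries, and Theorem 1 of [1] builds on their result. Fitting several subspaces by their observed residuals was proposed in [7]. The closest work is that of Pimentel-Alarcón [8], who studies when a wrong subspace can fit incomplete vectors, and of Pimentel-Alarcón and Nowak [9], who show that $d+1$ suitably placed entries per sample identify a generic finite union of $d$-dimensional subspaces. Those results concern exact fits by a fixed number of subspaces. Our threshold arises from curvature, as that number grows.

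Our lower bounds use the moment method for local times of Gaussian fields, developed by Berman [10], Pitt [11], and Cuzick and DuPreez [13]; see also [12]. A locally nondeterministic field of index $H$ from $\mathbb R^d$ to $\mathbb R^q$ has local times when $Hq<d$, and our threshold is this condition at $H=2$. We need estimates that hold for all flats at once. Shmerkin and Suomala [14] obtain such uniformity for other random measures.

### B. Contributions and paper organization

We present (a) the trade-off between model size, residual and reconstruction error, sharp up to logarithmic factors; (b) submanifolds on which every nearly optimal model is wrong below the threshold; and (c) limits on change-point detection from the residuals of a fixed model.

Section II sets up the problem, and Section III gives two constructions. Section IV relates residuals to change-point detection. Section V states the lower bounds, and Section VI gives examples. The lower bounds are proved in the appendices.

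## II. Problem Formulation

Let $Q=[0,1]^d$ and let $F:Q\to\mathbb R^D$ be $C^2$. The data are $x_t=F(\theta_t)$, with $\theta_t$ independent and uniform on $Q$. We observe $\mathcal P_{\Omega_t}x_t$, where $\mathcal P_\Omega$ zeroes the entries outside the *mask* $\Omega$. The masks have size $m$. They are i.i.d. with an arbitrary law and are independent of the data.

A *model* is a union of $K$ solid ellipsoids of dimension $k$, called *subsets*. As in [1], the assumed dimension $k$ may differ from $d$. Let $\hat x$ be a point of the model minimizing $\|\mathcal P_\Omega(x-\hat x)\|$, with ties broken measurably. The *residual* and the *reconstruction error* are
$$
e=\|\mathcal P_\Omega(x-\hat x)\|,\qquad g=\|x-\hat x\|.
$$
Let $R_K(F)$ be the infimum of $(\mathbb E e^2)^{1/2}$ over models with $K$ subsets. A minimizer of the penalized cost $\mathbb Ee^2+\mu K$ attains $R_K(F)$ for its own $K$. This is the population form of the cost in [1], with the projection computed from the observed entries.

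Define
$$
\kappa=\min\{d,k\},\quad \ell=\max\{d,k\},\quad q=m-k,\quad \lambda=d-\kappa/2,\quad \gamma=\min\{q,\lambda\}.
$$
The threshold is
$$
m^*=k+\lambda=\max\{d,k\}+\tfrac12\min\{d,k\}.
$$
Thus $m<m^*$ exactly when $q<\lambda$, and $m^*=3d/2$ when $k=d$. **Throughout, we assume $k<m$, $d\le m\le D$ and $D\ge m^*$.**

We work mainly with submanifolds that are favorable for missing data. Fix a $D\times\ell$ matrix $A=[A_1,\dots,A_\ell]$ whose square minors are all nonzero. Scale it so that $F_0(\theta)=\sum_{i\le d}\theta_iA_i$ lies in $[-\frac14,\frac14]^D$. Let $s_0>0$ be the least $d$-th singular value of $\mathcal P_\Omega[A_1,\dots,A_d]$ over all masks. Call $F$ *admissible* if $\|F-F_0\|_{C^2}\le\tau$, where $\tau>0$ is small enough to ensure the following.

1. $F(Q)\subset[-\frac12,\frac12]^D$, and $F-F_0$ is $(s_0/2)$-Lipschitz. In particular, every $\mathcal P_\Omega F$ is bi-Lipschitz.
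2. The space $W(\theta)=\operatorname{span}\{\partial_1F(\theta),\dots,\partial_dF(\theta),A_{d+1},\dots,A_\ell\}$ has this list as a uniformly well-conditioned basis, and $\|\mathcal P_\Omega w\|\ge c\|w\|$ for all $w\in W(\theta)$.
3. Any $d$ coordinates of $F$ have nonsingular Jacobian, and hence a joint density.

By property 1, the observed entries of a sample determine the missing ones stably.

Positive constants $c,C$ may change from line to line. They may depend on the dimensions and on $F$, but never on $K$, the model or the tolerances.

## III. Two Union of Subsets Models

### A. A grid model that ignores the data

For a prime $p\ge D$, identify $\mathbb F_p$ with the grid $\Gamma=\{-1+(2i+1)/p:0\le i<p\}$. For a mask $\Omega$, let $S$ denote its $q$ smallest indices.

**Proposition 1.** *There is a model with $K=p^q$ subsets such that, for every $x\in[-1,1]^D$ and every mask,*
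$$
|e-\operatorname{dist}(x_S,\Gamma^q)|\le p^{-2}. \tag{1}
$$
*In particular, $e\le(\sqrt q+1)K^{-1/q}$.*

*Proof.* As centers, take the vectors $(f(1),\dots,f(D))$, where $f$ ranges over polynomials of degree less than $q$ over $\mathbb F_p$. This is the orthogonal array of [15]: on any $q$ coordinates the centers run through $\Gamma^q$.

Give all subsets the direction space spanned by the columns of $\operatorname{diag}(M,M^2,\dots,M^D)V$, where $V$ is a $D\times k$ Vandermonde matrix with distinct nodes. On $\Omega$, this space is the graph of a linear map from the $k$ largest coordinates to the $q$ smallest. That map has norm $O(1/M)$.

As $M\to\infty$, the observed distance from $x$ to the flat through a center $z$ therefore tends to $\|x_S-z_S\|$, uniformly on the cube. Fix $M$ large. In each flat, take a ball large enough to contain all the nearest points. ∎

By Bertrand's postulate and rescaling, $R_K(F)\le CK^{-1/q}$ for every bounded $F$.

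### B. Refined tangent patches

The second construction follows the submanifold down to accuracy $\eta$ and then adds translated copies of each patch.

**Proposition 2.** *For admissible $F$ and $0<\varepsilon\le\eta\le1$, there is a model with $K\le C\eta^{-\lambda}(\eta/\varepsilon)^q$ subsets for which $e\le\varepsilon$ and $g\le C\eta$ always hold.*

*Proof.* Partition $Q$ into at most $C\eta^{-\lambda}$ boxes whose first $\kappa$ sides have length at most $\sqrt\eta$ and whose other sides have length at most $\eta$. For a box with center $z$, define the $k$-dimensional space
$$
U(z)=\operatorname{span}\{\partial_1F(z),\dots,\partial_\kappa F(z),A_{d+1},\dots,A_\ell\}\subset W(z).
$$
By Taylor's theorem, the image of the box lies within $C\eta$ of $F(z)+U(z)$.

For each mask, the orthogonal complement of $\mathcal P_\Omega U(z)$ in $\mathbb R^\Omega$ has dimension $q$. Take an $\varepsilon$-net of its ball of radius $C\eta$. For each net point $v$, add the ball with center $F(z)+v$, direction space $U(z)$ and radius $C'\sqrt\eta$. By property 2, this gives $e\le\varepsilon$ if $C'$ is large enough.

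Now let $x=F(\theta)$, and suppose $\hat x$ lies in a subset built at $z$. Then $\|\mathcal P_\Omega(F(\theta)-F(z))\|\le C\sqrt\eta$, so $\|\theta-z\|\le C\sqrt\eta$ by property 1. Hence $x-\hat x$ lies within $C\eta$ of $W(z)$. Property 2 gives $g\le C(e+\eta)\le C\eta$. ∎

Taking $\varepsilon=\eta$ makes both errors $O(K^{-1/\lambda})$. We call this the *tangent model*.

## IV. Change-point Detection

### A. The GLR procedure

Hold the model fixed, and let the data distribution change after time $\nu$. The GLR procedure [16] used in [1] stops at
$$
T=\inf\Big\{t:\max_{\max\{0,t-w\}\le j<t}\frac{\big|\sum_{i=j+1}^t(e_i-\mu_0)\big|}{\sigma_0\sqrt{t-j}}\ge b\Big\}.
$$
Let $\rho$ be the supremum distance between the distribution functions of $e$ before and after the change. For every choice of $\mu_0,\sigma_0,b,w$ and every delay $n$,
$$
\big|\mathbb P_{\rm change}\{T\le\nu+n\}-\mathbb P_{\rm no\ change}\{T\le\nu+n\}\big|\le2n\rho. \tag{2}
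$$
To see this, note that the residual sequences raising no alarm form a convex set. Its sections along each coordinate are intervals. Replacing the $n$ post-change residuals one at a time therefore changes its probability by at most $2\rho$ per step.

### B. The two sides of the threshold

**Proposition 3.**

*(a) Suppose that before and after the change the data lie in $[-1,1]^D$ and every $q$ coordinates have a joint density. Then the grid model has $\rho\to0$ as $p\to\infty$.*

*(b) Let $m>m^*$, and consider any models with $(\mathbb Ee^2)^{1/2}=O(K^{-1/\lambda})$. Let the change be a shift drawn uniformly from $[-\Delta,\Delta]^D$, independently of the model, with $\Delta>0$ fixed. Then thresholding a single residual detects it with both error probabilities tending to zero as $K\to\infty$.*

*Proof.* (a) By the Riemann–Lebesgue lemma, $px_S$ modulo $2$ becomes uniformly distributed. By (1), $pe$ converges in law to $\|Z\|$, with $Z$ uniform on $[-1,1]^q$. This limit is continuous and is the same before and after the change.

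(b) The observed $\varepsilon$-neighborhood of one subset contains the shifted sample with probability at most $C(\varepsilon/\Delta)^q$. Since $q>\lambda$, we can choose $K^{-1/\lambda}\ll\varepsilon\ll K^{-1/q}$. Apply Markov's inequality before the change and a union bound after it. ∎

When $m<m^*$, part (a) covers every change between admissible submanifolds. The next section shows that the grid model is nonetheless nearly optimal in the worst case in this range.

## V. Performance Analysis

### A. Residuals and reconstruction errors

**Theorem 1.** *There is an admissible $F$ such that every model with $K$ subsets satisfies, for all $0<\varepsilon\le\eta\le1$,*
$$
\mathbb P\{e\le\varepsilon,\ g\le\eta\}\le CK\,\eta^{\lambda}(\varepsilon/\eta)^{\gamma}\log^C(3/\varepsilon), \tag{3}
$$
$$
\mathbb P\{e\le\varepsilon\}\le CK\varepsilon^{\gamma}\log^C(3/\varepsilon). \tag{4}
$$
*Consequently, for $K\ge3$,*
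$$
c\,(K\log^CK)^{-1/\gamma}\le\sup_{F\ \mathrm{admissible}}R_K(F)\le CK^{-1/\gamma}. \tag{5}
$$

The proof is in Appendix B. Proposition 2 matches (3) directly when $q\le\lambda$, and with $\eta$ replaced by $\varepsilon$ when $q>\lambda$. So, up to logarithmic factors, the worst-case number of subsets needed for residual $\varepsilon$ and reconstruction error $O(\eta)$ is
$$
\eta^{-\lambda}(\eta/\varepsilon)^{\min\{q,\lambda\}}. \tag{6}
$$
For $m\ge m^*$ this does not depend on $\eta$, and accurate reconstruction costs nothing extra. For $m<m^*$, lowering the residual at fixed $K$ forces the reconstruction error up.

The proof uses only the flats that contain the subsets. Hence (4) also holds for the approximate Mahalanobis residual of [1], which is at least the observed distance to the flat. Because the bound is uniform over models, it applies conditionally on the past to any online tracker of this submanifold.

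A single fixed mask gives a result for complete data in $\mathbb R^m$: the worst-case rate for $K$ flats of dimension $d$ is $K^{-1/\min\{m-d,d/2\}}$, up to logarithmic factors. The exponent $2/d$ of [2], [3] is therefore sharp exactly when the codimension is at least $d/2$.

### B. Optimality without consistency

Below the threshold and for $k\ge d$, the logarithms can be removed. The conclusion then covers every nearly optimal model.

**Theorem 2.** *Let $k\ge d$ and $m<k+d/2$. Let $F$ be either*

*(i) almost any realization of $F_1+X$, where $F_1$ is an arbitrary fixed $C^2$ map and $X$ is the Gaussian field (10) with $a_j=\tau_02^{-Hj}$, $\tau_0>0$ and $2<H<d/q$; or*

*(ii) almost any quadratic map, provided $2(q+1)\le d-\sqrt{2m}$.*

*Then $cK^{-1/q}\le R_K(F)\le CK^{-1/q}$. Moreover, for every $L>1$,*
$$
\lim_{\eta\to0}\ \limsup_{K\to\infty}\ \sup\ \mathbb P\{g\le\eta\}=0, \tag{7}
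$$
*where the supremum is over all models with $K$ subsets and $(\mathbb Ee^2)^{1/2}\le LR_K(F)$.*

The proof is in Appendix C. With $F_1=F_0$ and $\tau_0$ small, case (i) supplies admissible examples. On them, the tangent model reconstructs every sample to accuracy $O(K^{-2/d})$. Yet every model that nearly minimizes the residual has a reconstruction error bounded away from zero on most samples. The failure lies in the cost function, since the data contain enough information.

### C. Sensitivity to small shifts

Proposition 3(a) concerns one model. The next bound applies to all of them.

**Theorem 3.** *The submanifold in Theorem 1 can be chosen to have the following further property. For every model with $K$ subsets and every shift $F\mapsto F+u$ with $\|u\|\le\Delta\le1/2$,*
$$
\rho\le C\big(K\Delta^{d/2}\big)^{2/(d+4)}\log^4(1/\Delta). \tag{8}
$$
*The same bound holds for the approximate Mahalanobis residual of [1].*

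The proof is in Appendix D. The model may depend on both $F$ and $u$. By (2), GLR detection with bounded delay needs at least $\Delta^{-d/2}$ subsets, up to logarithmic factors. For $k\ge d$ and $m<m^*$, an optimal model therefore misses shifts that exceed its own residuals by a power of $K$.

For $k\ge d$ the exponent $d/2$ cannot be improved. Take the tangent model with $\eta\asymp K^{-2/d}$, and let $\|u\|\le\sqrt\eta$. The subset selected for $F(\theta)+u$ is still built within $C\sqrt\eta$ of $\theta$, so $F(\theta)-\hat x$ lies within $C\eta$ of $W(\theta)$. Thus $e\le\eta$ before the shift, while afterwards
$$
e\ge\operatorname{dist}\big(\mathcal P_\Omega u,\mathcal P_\Omega W(\theta)\big)-C\eta.
$$

## VI. Examples

The smallest case below the threshold with $k=d$ is $d=3$, $m=4$, $D\ge5$. The worst-case optimal residual has order $K^{-1}$, compared with $K^{-2/3}$ for the tangent model. Formula (6) becomes $\varepsilon^{-1}\eta^{-1/2}$. Along this trade-off, halving the residual at fixed $K$ quadruples the reconstruction error.

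For $d=k=10$ and $D=100$, Theorems 1 and 2 give the following rates.

| Observed entries $m$ | Worst-case optimal residual | Attained by |
|---|---|---|
| 11 | $K^{-1}$ | grid model |
| 12 | $K^{-1/2}$ | grid model |
| 14 | $K^{-1/4}$ | grid model |
| 15 | $K^{-1/5}$, up to logarithms | both models |
| 16 to 100 | $K^{-1/5}$, up to logarithms | tangent model |

The failure does not require limited smoothness. For $d=k=100$ and $D\ge150$, Theorem 2(ii) applies to almost every quadratic map when $101\le m\le140$, against a threshold of $150$.

## VII. Conclusions

This paper shows that fitting $d$-dimensional subsets by their observed residuals changes character at $3d/2$ entries per sample. Above this number, tangent patches are optimal in the worst case up to logarithmic factors. Below it, the cost can favor models that do not represent the submanifold. This does not conflict with Theorem 1 of [1], whose sampling condition lies above the threshold.

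The results are asymptotic in $K$ with the dimensions fixed. Theorem 2 concerns near-minimizers of the cost, and we do not claim that the greedy updates of MOUSSE reach one. The detection bounds hold the model fixed after the change. The exact logarithmic factors in (5) remain open, as does the gap of order $\sqrt m$ between cases (i) and (ii) of Theorem 2 for infinitely differentiable submanifolds.

## Appendix A. Tubes and Random Submanifolds

**Tubes.** An $(\varepsilon,\eta)$-*tube* is a set
$$
\{x:\|B^\top x-y\|\le\varepsilon,\ \|B'^\top x-y'\|\le\eta\},
$$
where $[B\ B']$ has $D-k$ orthonormal columns and the $q$ columns of $B$ are supported on a common mask. Let $\Phi(\varepsilon,\eta)$ be the supremum of the volumes of the preimages of such tubes under $F$.

Consider a subset with direction space $U$. The space $U^\perp\cap\mathbb R^\Omega$ has dimension at least $q$. Choose $B$ in it, and complete $B$ to an orthonormal basis $[B\ B']$ of $U^\perp$. If $\hat x$ lies in this subset, $e\le\varepsilon$ and $g\le\eta$, then $x$ lies in the corresponding tube. Also, $B'^\top F(Q)$ is covered by $C$ unit balls. Conditioning on the mask and summing over subsets gives
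$$
\mathbb P\{e\le\varepsilon,\ g\le\eta\}\le K\Phi(\varepsilon,\eta),\qquad \mathbb P\{e\le\varepsilon\}\le CK\Phi(\varepsilon,1). \tag{9}
$$
By monotonicity, it suffices to bound $\Phi$ for dyadic $\varepsilon\le\eta$.

**The random field.** Fix a smooth function $\psi$ supported in $(-1,1)^d$ and equal to $1$ on $[-\frac12,\frac12]^d$. With independent standard Gaussian vectors $\zeta_{j,l}\in\mathbb R^D$, set
$$
X(\theta)=\sum_{j\ge1}a_j\sum_{l\in\{0,\dots,2^j\}^d}\zeta_{j,l}\,\psi(2^j\theta-l). \tag{10}
$$
We use either $a_j=\tau_04^{-j}j^{-2}$ or $a_j=\tau_02^{-Hj}$ with $H>2$.

Almost surely $\max_l\|\zeta_{j,l}\|=O(\sqrt j)$, so level $j$ has $C^2$ norm $O(a_j4^j\sqrt j)$. In both cases the series converges in $C^2$. For small $\tau_0$, the map $F_0+X$ is admissible with positive probability. The components of $X$ along any fixed orthonormal vectors are independent copies of one scalar field $Y$.

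Write $|\cdot|$ for the maximum norm on $Q$, so that all distances are at most $1$.

**Lemma 1.** *If $0<r\le1$ and $|\theta-\theta_i|\ge r$ for all $i$, then*
$$
\operatorname{Var}\big(Y(\theta)\mid Y(\theta_1),\dots,Y(\theta_n)\big)\ge s(r)^2.
$$
*Here $s(r)=cr^2/\log^2(4/r)$ for the first choice of $a_j$, and $s(r)=cr^H$ for the second.*

*Proof.* Take the least $j\ge1$ with $2^{1-j}\le r$, so that $2^{-j}>r/4$. Let $l$ be a lattice point nearest to $2^j\theta$. The bump indexed by $(j,l)$ equals $1$ at $\theta$ and vanishes at every $\theta_i$. Even after conditioning on all other coefficients, variance $a_j^2$ remains. ∎

For a tuple $\theta_1,\dots,\theta_n$, put $r_1=1$ and $r_i=\min_{j<i}|\theta_i-\theta_j|$. Let $E\subset Q$ be measurable and let $h\ge0$ be nonincreasing. Then $h(r_i)\le\sum_{j<i}h(|\theta_i-\theta_j|)$ for $i\ge2$. Integrating out the points from last to first gives
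$$
\int_{E^n}\prod_{i=1}^nh(r_i)\,d\theta\le n!\Big(\sup_{z\in Q}\int_Eh(|\theta-z|)\,d\theta\Big)^n. \tag{11}
$$

## Appendix B. Proof of Theorem 1

Let $F=F_0+X$ with $a_j=\tau_04^{-j}j^{-2}$. We first estimate the volume for one tube and then take a union bound.

**Directions controlled by the linear part.** If $k<d$, the ranges of $B$ and of $\mathcal P_\Omega[A_1,\dots,A_d]$ meet in dimension at least $q+d-m=d-\kappa$. Rotate $B$ into the form $[B_1\ B_2]$, where $B_1$ has $d-\kappa$ columns in this intersection. All singular values of $B_1^\top[A_1,\dots,A_d]$ are then at least $s_0$. If $k\ge d$, let $B_1$ be empty. In both cases $B_2$ has $m-\ell$ columns. Split $y=(y_1,y_2)$ accordingly.

Let $\mathcal G$ be the event that $B_1^\top X$ is $(s_0/2)$-Lipschitz. It holds for every $B_1$ when $F$ is admissible. On $\mathcal G$, the map $B_1^\top F$ multiplies distances by at least $s_0/2$ along the row space of $B_1^\top[A_1,\dots,A_d]$. Set
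$$
E=\{\theta:\|B_1^\top F(\theta)-y_1\|\le2\varepsilon\}.
$$
Each slice of $E$ parallel to that row space has diameter at most $C\varepsilon$. By Fubini's theorem,
$$
\operatorname{vol}\{\theta\in E:|\theta-z|\le r\}\le C\varepsilon^{d-\kappa}r^\kappa\quad\text{for all }z,r. \tag{12}
$$

**Moments.** Let $V$ be $\mathbf 1_{\mathcal G}$ times the volume of the preimage of the tube with doubled widths. Condition on $B_1^\top X$. This fixes $E$ and $\mathcal G$, and it is independent of $B_2^\top X$ and $B'^\top X$.

Reveal the latter two fields at $\theta_1,\dots,\theta_n$ in order. By Lemma 1, the conditional probability that $F(\theta_i)$ meets the two remaining constraints is at most $h(r_i)$, where
$$
h(r)=C\min\{1,\varepsilon/s(r)\}^{m-\ell}\min\{1,\eta/s(r)\}^{D-m}.
$$
Split $E$ into the ball of radius $\sqrt\varepsilon$ about $z$ and $O(\log(3/\varepsilon))$ dyadic shells. By (12),
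$$
\int_Eh(|\theta-z|)\,d\theta\le C\log^C(3/\varepsilon)\max_{\sqrt\varepsilon\le r\le1}\varepsilon^{d-\kappa}r^\kappa\Big(\frac\varepsilon{r^2}\Big)^{m-\ell}\min\Big\{1,\frac\eta{r^2}\Big\}^{D-m}.
$$
The expression being maximized is a power of $r$ on each side of $\sqrt\eta$. Its values at $r=\sqrt\varepsilon$, $\sqrt\eta$ and $1$ are
$$
\varepsilon^\lambda,\qquad\varepsilon^q\eta^{\lambda-q},\qquad\varepsilon^q\eta^{D-m}.
$$
The third is at most the second because $D\ge m^*$. So the integral is at most
$$
J=C\eta^\lambda(\varepsilon/\eta)^\gamma\log^C(3/\varepsilon).
$$
By (11), $\mathbb EV^n\le n!J^n$ for all $n$. Hence $\mathbb E\exp(V/2J)\le2$, and
$$
\mathbb P\{V>2tJ\}\le2\exp(-t). \tag{13}
$$

**All tubes at once.** The tubes meeting $[-1,1]^D$ have parameters $(B_1,B_2,B',y,y')$ in a bounded set of fixed dimension. Choose a $c\varepsilon$-net within this set, of size at most $(3/\varepsilon)^C$. Inside the cube, each tube is contained in a net tube with doubled widths.

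Apply (13) with $t$ a large multiple of $\log(3/\varepsilon)$. The failure probabilities are summable over the nets and over dyadic $\varepsilon\le\eta$. By the Borel–Cantelli lemma, almost every admissible realization satisfies
$$
\Phi(\varepsilon,\eta)\le C\eta^\lambda(\varepsilon/\eta)^\gamma\log^C(3/\varepsilon),
$$
where the constant absorbs finitely many exceptional scales.

Now (9) gives (3) and (4). Taking $\varepsilon=c(K\log^CK)^{-1/\gamma}$ makes (4) at most $1/2$, which proves the lower bound in (5). The upper bound follows from Propositions 1 and 2, whose constants are uniform over admissible $F$. ∎

## Appendix C. Proof of Theorem 2

In both cases we show that, for some $\alpha>0$,
$$
\Phi(\varepsilon,\eta)\le C\varepsilon^q\eta^\alpha,\qquad0<\varepsilon\le\eta\le1. \tag{14}
$$
Together with (9), this gives $R_K(F)\ge cK^{-1/q}$, and Proposition 1 gives the matching upper bound. For a model as in (7), take $\varepsilon=tLR_K(F)$ with $t$ fixed. For large $K$ we have $\varepsilon\le\eta$, so Markov's inequality and (9) yield
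$$
\mathbb P\{g\le\eta\}\le t^{-2}+C(tL)^q\eta^\alpha.
$$
Letting $K\to\infty$, then $\eta\to0$, then $t\to\infty$ proves (7). Note that $D\ge m^*>m$, so $B'$ is nonempty.

### A. Case (i)

Choose $0<\beta\le1$ with $H(q+2\beta)<d$. Let $v$ be a column of $B'$, and let $z$ be the matching entry of $y'$. Write $\varphi_\delta$ for the $\mathcal N(0,\delta^2I_q)$ density, and define
$$
I(\delta,\eta)=\int_Q\varphi_\delta\big(B^\top F(\theta)-y\big)\exp\Big(-\frac{(v^\top F(\theta)-z)^2}{2\eta^2}\Big)d\theta.
$$
The preimage of the tube has volume at most $C\varepsilon^qI(\varepsilon,\eta)$. We claim that for every even $n$, uniformly in the tube,
$$
\mathbb E\,I(\eta,\eta)^n\le C_n\eta^{\beta n},\qquad\mathbb E\big(I(\delta,\eta)-I(2\delta,\eta)\big)^n\le C_n\delta^{\beta n}. \tag{15}
$$

**First estimate.** Expand the power as an integral over $Q^n$. Given its values at the earlier points, $[B\ v]^\top F(\theta_i)$ is Gaussian with covariance $\sigma_i^2I_{q+1}$, where $\sigma_i\ge cr_i^H$. The conditional expectation of the $i$-th factor is therefore at most
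$$
C\eta(\eta^2+\sigma_i^2)^{-(q+1)/2}\le C\eta^\beta r_i^{-H(q+\beta)}.
$$
Since $H(q+\beta)<d$, the estimate follows from (11).

**Second estimate.** Condition on $v^\top X$, which is independent of $B^\top X$. The exponential factors become fixed weights in $[0,1]$.

For distinct $\theta_1,\dots,\theta_n$, let $\Sigma$ be the covariance matrix of $(Y(\theta_i))_i$. The Fourier transform of $\varphi_\delta-\varphi_{2\delta}$ is bounded in modulus by $2(\delta\|\xi\|)^\beta$. Fourier inversion gives
$$
\begin{aligned}
\Big|\mathbb E\prod_i(\varphi_\delta-\varphi_{2\delta})(B^\top F(\theta_i)-y)\Big|
&\le C_n\delta^{\beta n}\int\prod_i\|\xi_i\|^\beta\exp\Big(-\tfrac12\sum_{i,j}\Sigma_{ij}\xi_i^\top\xi_j\Big)d\xi\\
&\le C_n\delta^{\beta n}(\det\Sigma)^{-q/2}\prod_i(\Sigma^{-1})_{ii}^{\beta/2}.
\end{aligned}
$$
The last step is Hölder's inequality under the Gaussian law with covariance $\Sigma^{-1}\otimes I_q$.

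The determinant is the product of the successive conditional variances, so $\det\Sigma\ge c^n\prod_ir_i^{2H}$. Define $r_i'$ like $r_i$, with the order of the points reversed. The quantity $1/(\Sigma^{-1})_{ii}$ is the variance of $Y(\theta_i)$ given all the other values. By Lemma 1 it is at least $c\min\{r_i,r_i'\}^{2H}\ge c(r_ir_i')^{2H}$. The displayed bound is thus at most
$$
C_n\delta^{\beta n}\prod_ir_i^{-H(q+\beta)}\prod_i(r_i')^{-H\beta}.
$$
Integrate over $Q^n$, using Hölder's inequality with exponents $(q+2\beta)/(q+\beta)$ and $(q+2\beta)/\beta$. Both resulting integrals equal $\int\prod_ir_i^{-H(q+2\beta)}d\theta$, which is finite by (11). This proves (15).

**All tubes at once.** Fix an integer $M$ and work on the event $\sup\|F\|\le M$. Only parameters with $\|y\|,|z|\le M+1$ matter. For $\delta\le\eta$, the function $I(\delta,\eta)$ is $C\delta^{-q-1}$-Lipschitz in $(B,v,y,z)$. A net of mesh $\delta^{q+2}$ therefore determines it to within $C\delta$. Such a net has at most $C\delta^{-C_0}$ points, with $C_0$ independent of $n$.

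Choose an even $n$ with $\beta n/2>C_0+1$. Apply Markov's inequality to (15), and sum over the nets and the dyadic scales. By the Borel–Cantelli lemma, almost surely
$$
I(\eta,\eta)\le C\eta^{\beta/2},\qquad|I(\delta,\eta)-I(2\delta,\eta)|\le C\delta^{\beta/2}
$$
for all tubes and all dyadic $\delta<\eta\le1$. Telescoping from $\eta$ down to $\varepsilon$ gives $I(\varepsilon,\eta)\le C\eta^{\beta/2}$. Taking the union over $M$ proves (14) with $\alpha=\beta/2$.

### B. Case (ii)

Let $G(\xi)$ be the Hessian of $\xi^\top F$. Symmetric matrices of corank at least $u$ form a variety of codimension $u(u+1)/2$. Unit vectors with at most $m+1$ nonzero entries form a set of dimension $m$.

By a dimension count, for almost every quadratic $F$ and every such vector $\xi$, the corank $u$ of $G(\xi)$ satisfies $u(u+1)/2\le m$. The rank of $G(\xi)$ thus exceeds $d-\sqrt{2m}$, and so is at least $2q+3$. By compactness, its $(2q+3)$-th singular value is at least $c\|\xi\|$.

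Let $Z$ be standard Gaussian in $\mathbb R^d$. Diagonalizing $G(\xi)$ gives, for all $\xi$ with at most $m+1$ nonzero entries,
$$
\big|\mathbb E\exp(i\xi^\top F(Z))\big|\le\det\big(I+G(\xi)^2\big)^{-1/4}\le C(1+\|\xi\|)^{-(q+3/2)}.
$$

Given a tube with mask $\Omega$, pick $j\notin\Omega$. The range of $[B\ B']$ meets $\mathbb R^{\Omega\cup\{j\}}$ in dimension at least $q+1$. So the range of $B'$ contains a unit vector $v$ supported on $\Omega\cup\{j\}$.

The bound above is integrable over the range of $[B\ v]$. Hence $[B\ v]^\top F(Z)$ has a density bounded uniformly over tubes. The uniform law on $Q$ is at most a constant multiple of the law of $Z$, which proves (14) with $\alpha=1$. ∎

## Appendix D. Proof of Theorem 3

We use three standard facts.

- A fixed semialgebraic family of sets has finite VC dimension [17].
- Unions of $K$ sets from such a family have VC dimension at most $CK\log(2K)$ [18].
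- For $N$ independent points and a class of VC dimension $v$, the expected supremum deviation of the empirical frequencies from their means is at most $C\sqrt{v/N}$. This follows from symmetrization and the entropy integral [19], and it does not require identical distributions.

For either residual, each set $\{x:e(x+u,\Omega)\le t\}$ is a union of $K$ members of a fixed semialgebraic family. Let $\mathcal C_K$ be the class of these sets over all models, shifts, masks and thresholds. It is closed under translation.

Take $F$ as in Appendix B. Let $\mathbb E_j$ denote expectation over level $j$ of (10), with the other levels fixed. Put
$$
Z_{K,j}=\sup_{\mathcal S\in\mathcal C_K}\big|\operatorname{vol}F^{-1}(\mathcal S)-\mathbb E_j\operatorname{vol}F^{-1}(\mathcal S)\big|.
$$
For $z\in[0,2^{1-j})^d$, consider the $2^{(j-1)d}$ points of $z+2^{1-j}\mathbb Z^d$ in $[0,1)^d$. No level-$j$ bump is nonzero at two of them, so the values of $F$ there are conditionally independent. Applying the facts above and averaging over $z$ gives
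$$
\mathbb EZ_{K,j}\le C\sqrt{K\log(2K)\,2^{-jd}}.
$$
Sum $Z_{K,j}/(j^4\sqrt{K2^{-jd}})$ over $j\ge1$ and over powers of two $K\le2^{jd}$. The sum has finite expectation. Thus, almost surely,
$$
Z_{K,j}\le Cj^4\sqrt{K2^{-jd}}\quad\text{for all }j\text{ and all }K\le2^{jd}. \tag{16}
$$
We can therefore choose an admissible realization satisfying both (16) and Theorem 1.

Under $\mathbb E_j$, each $F(\theta)$ is an isotropic Gaussian with standard deviation at least $a_j$. Shifting it by $u$ changes its law by at most $\Delta/a_j$ in total variation. Comparing a set in $\mathcal C_K$ with its translate and averaging over masks gives
$$
\rho\le2Z_{K,j}+\Delta/a_j\le Cj^4\sqrt{K2^{-jd}}+Cj^24^j\Delta.
$$

If $K\Delta^{d/2}>1$, then (8) is trivial. Otherwise, let $r=(\Delta^2/K)^{1/(d+4)}$ and choose $j$ with $2^{-j}\le r<2^{1-j}$. Then $K\le2^{jd}$. Also $r\ge\sqrt\Delta$, so $j\le C\log(1/\Delta)$. Finally,
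$$
\sqrt{Kr^d}=\Delta/r^2=(K\Delta^{d/2})^{2/(d+4)},
$$
which proves (8). ∎

## References

[1] Y. Xie, J. Huang, and R. Willett, "Change-point detection for high-dimensional time series with missing data," *IEEE J. Sel. Topics Signal Process.*, 2013. arXiv:1208.5062.

[2] W. K. Allard, G. Chen, and M. Maggioni, "Multi-scale geometric methods for data sets II: Geometric multi-resolution analysis," *Appl. Comput. Harmon. Anal.*, 2012.

[3] G. D. Canas, T. Poggio, and L. Rosasco, "Learning manifolds with K-means and K-flats," *NIPS*, 2012. arXiv:1209.1121.

[4] M. Maggioni, S. Minsker, and N. Strawn, "Multiscale dictionary learning: Non-asymptotic bounds and robustness," *J. Mach. Learn. Res.*, 2016. arXiv:1401.5833.

[5] W. Liao and M. Maggioni, "Adaptive geometric multiscale approximations for intrinsically low-dimensional data," *J. Mach. Learn. Res.*, 2019. arXiv:1611.01179.

[6] L. Balzano, B. Recht, and R. Nowak, "High-dimensional matched subspace detection when data are missing," *ISIT*, 2010. arXiv:1002.0852.

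[7] L. Balzano, A. Szlam, B. Recht, and R. Nowak, "K-subspaces with missing data," *IEEE Statistical Signal Processing Workshop*, 2012.

[8] D. L. Pimentel-Alarcón, "To lie or not to lie in a subspace," arXiv:1408.5544, 2014.

[9] D. L. Pimentel-Alarcón and R. Nowak, "The information-theoretic requirements of subspace clustering with missing data," *ICML*, 2016.

[10] S. M. Berman, "Local nondeterminism and local times of Gaussian processes," *Indiana Univ. Math. J.*, 1973.

[11] L. D. Pitt, "Local times for Gaussian vector fields," *Indiana Univ. Math. J.*, 1978.

[12] D. Geman and J. Horowitz, "Occupation densities," *Ann. Probab.*, 1980.

[13] J. Cuzick and J. P. DuPreez, "Joint continuity of Gaussian local times," *Ann. Probab.*, 1982.

[14] P. Shmerkin and V. Suomala, "Spatially independent martingales, intersections, and applications," *Mem. Amer. Math. Soc.*, 2018.

[15] K. A. Bush, "Orthogonal arrays of index unity," *Ann. Math. Statist.*, 1952.

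[16] D. Siegmund and E. S. Venkatraman, "Using the generalized likelihood ratio statistic for sequential detection of a change-point," *Ann. Statist.*, 1995.

[17] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, 1995.

[18] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, 1989.

[19] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.
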